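# Optimal Stopping Thresholds for Pure Exploration in Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The logistic track-and-stop algorithm of Ochoa Rivera and Tewari takes its stopping threshold from a tail inequality that applies once forced exploration has raised the smallest eigenvalue of the Fisher information above a level $\lambda$. We determine the best possible inequality of this kind and the best possible threshold. With $K$ arms in dimension $d$, horizon $n$ and large $\lambda$, the optimal threshold is asymptotic to
$$\log(1/\delta)+(d-1)\log K+d\log\log(n/\lambda),$$
where the last two terms saturate at $\frac{d-1}{2}\log(n/\lambda)$. For every $\lambda\ge1$ we find the optimal radius of the inequality up to absolute constants. At high confidence, the curvature-free radius $O(\sqrt{\log(1/\delta)})$ that those authors ask for exists exactly when $\lambda\gtrsim\log(1/\delta)$.

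## 1 Introduction

In fixed-confidence pure exploration, a learner samples arms until it can answer a question about an unknown parameter with error probability at most $\delta$. Track-and-stop methods divide this task between a sampling rule and a stopping rule. The stopping rule is calibrated to be correct whatever the sampling rule does, and any excess in its threshold is paid for in samples.

Ochoa Rivera and Tewari [1] brought this approach to logistic bandits with the algorithm Log-TS. Their threshold rests on a tail inequality for the score in which forced exploration replaces regularization. It grows like $\log^2(1/\delta)$, and they ask for an inequality that removes the extra factor. We show how far the inequality and the threshold can be improved:

- We construct an arm set and a sampling rule that force the threshold displayed above. The rule respects the forced exploration of [1].
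- We prove a matching inequality, with the same three leading constants. Earlier bounds grow like $d\log t$ or $K\log\log t$.
- We find the optimal radius up to absolute constants for all $\lambda\ge1$. With the logarithmic $\lambda$ used in [1], no curvature-free inequality removes the extra factor.
- For best arm identification (BAI), we show that $(d-1)\log K$ is still necessary, while the coefficient of the iterated logarithm drops from $d$ to $1$.

### 1.1 Paper Structure

Section 2 reviews earlier work. Section 3 sets up the problem and states the two concentration theorems. Section 4 proves their lower bounds and Section 5 their upper bounds. Section 6 treats the stopping rule, and Section 7 lists what remains open. The remaining proofs are in the appendix.

## 2 Related Work

For linear models, the method of mixtures gives a threshold of order $\log(1/\delta)+d\log t$ [2]. A refinement replaces $d\log t$ by an iterated logarithm plus $d$ times the logarithm of the condition number [3]. Treating each arm separately costs order $K\log\log t$ [4].

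Lai and Wei [5] showed that adaptive designs can force logarithmic growth, and Lattimore [6] proved a lower bound of order $d\log n$ for a single direction. These are the closest lower bounds, but they do not give the dependence on the number of arms. The chasing step of our construction is a discretized form of the Lai–Wei example.

For logistic models, the inequality in [1] adapts that of Faury et al. [7]. Likelihood-ratio confidence sequences improve the dependence on the parameter norm but keep a term of order $d\log t$ [8]. Sharper bounds are known for fixed designs [9, 10]. Qian, Rakhlin and Zhivotovskiy [11] build priors from design vectors known in advance, which is related in spirit to our use of the arm set.

One part of our upper bound uses the least-squares recursion of [12], whose Bernstein form appears in [13]. Other recent Bernstein-type inequalities are given in [14, 15]. We know of no earlier matching bounds in terms of $K$ and $\lambda$.

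## 3 Background and Preliminaries

**Notation.** We write $\|x\|_{\mathbf M}^2=x^\top\mathbf Mx$, $\log^+=\max\{\log,0\}$ and $\mu(z)=1/(1+e^{-z})$. Throughout, $d\ge2$, $\lambda\ge1$ and $\delta\le1/10$. Put
$$L=\log(1/\delta),\qquad R=n/\lambda,\qquad \ell=(d-1)\log\min\{K\log R,\sqrt R\}+\log\log R .$$
The constants $c,C$ may change from line to line.

### 3.1 Settings

The arm set $\mathcal X$ consists of at most $K$ points of the unit ball, and $\theta^*\in\mathbb R^d$ is arbitrary. A sampling rule chooses $x_t\in\mathcal X$ from the past and observes $r_t\sim\mathrm{Bernoulli}(\mu(x_t^\top\theta^*))$. Let $\varepsilon_t=r_t-\mu(x_t^\top\theta^*)$ and $\sigma_t^2=\dot\mu(x_t^\top\theta^*)\le1/4$. Define
$$M_t=\sum_{s\le t}\varepsilon_sx_s,\qquad \mathbf H_t(\theta)=\sum_{s\le t}\dot\mu(x_s^\top\theta)x_sx_s^\top,\qquad \mathbf A_t=\sum_{s\le t}x_sx_s^\top .$$
Write $\mathbf H_t=\mathbf H_t(\theta^*)$ and $\kappa_0=\max_{x\in\mathcal X}1/\dot\mu(x^\top\theta^*)$. The maximum likelihood estimator (MLE) is $\hat\theta_t$. The score $M_t$ is the vector called $g_t(\hat\theta_t)-g_t(\theta^*)$ in [1].

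### 3.2 Concentration

Call a time $t$ *admissible* if $t\le n$ and $\lambda_{\min}(\mathbf H_t)\ge\lambda$. Let $\Gamma$ be the infimum of all $\gamma$ such that
$$\mathbb P\big(\|M_t\|_{\mathbf H_t^{-1}}>\gamma\text{ for some admissible }t\big)\le\delta$$
for every arm set, every $\theta^*$ and every sampling rule. Thus $\Gamma$ is the best radius that does not depend on $\kappa_0$. The radius in Lemma 3.1 of [1] is
$$\frac{\sqrt\lambda}{2}+\frac4{\sqrt\lambda}\Big(L+\frac d2\log\frac t{\lambda d}\Big).$$

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, if $K\ge d^2$ and $n\ge C(d^2\lambda+L)$, then $c\Psi\le\Gamma\le C\Psi$, where*
$$\Psi=\sqrt{L+\ell}+\frac{L}{\sqrt\lambda\,\log(e+L/\lambda)} .$$

**Theorem 3.2.** *Fix $d$ and $\eta\in(0,1)$. There is $C=C(d,\eta)$ such that, if $K\ge d$, $R\ge C$ and $\lambda\ge C(L+\ell)$, then*
$$(1-\eta)(L+\ell)\le\tfrac12\Gamma^2\le(1+\eta)(L+\ell).$$

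**Remark.** When $L\ge\ell$, Theorem 3.1 gives $\Gamma=O(\sqrt L)$ if and only if $\lambda\gtrsim L$. The analysis of [1] takes $\lambda\asymp\log n$ and stops at times polynomial in $L$. In that regime, for fixed $d$,
$$\Gamma^2\asymp L^2/(\log L)^3 .$$
A better curvature-free inequality can therefore save only powers of $\log\log(1/\delta)$. To remove the extra factor by this route, $\lambda$ must grow in proportion to $L$.

## 4 Lower Bounds

We use a finite form of the lower half of the law of the iterated logarithm.

**Lemma 4.1.** *For $\eta\in(0,1/2]$ there is $c_\eta>0$ with the following property. Let $W$ be a simple random walk, let $m\ge1$ and $\rho\ge1/c_\eta$ be integers, and let $0\le z\le c_\eta m$. Then*
$$\mathbb P\big(W_t^2\ge zt\text{ for some }t\in[m,\rho m]\big)\ge1-\exp\big(-c_\eta e^{-(1+\eta)z/2}\log\rho\big).$$

### 4.1 The Construction

Take $\theta^*=0$, so that each pull returns a fair sign $\xi_s=2r_s-1$. Index the coordinates by $0,\dots,d-1$, and fix an integer $k\ge0$.

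The *hub* is the vector $e_0$. For $1\le j<d$, *branch $j$* consists of the vectors $e_j-ae_0$ with slope $a\in\{-1,-1+1/k,\dots,1\}$. If $k=0$, the only slope is $0$. The arms are these $d+2k(d-1)$ vectors divided by $4$.

Put $\tilde x_s=4x_s$, $b=\sum_s\xi_s\tilde x_s$ and $\mathbf V=\sum_s\tilde x_s\tilde x_s^\top$. Then $M=b/8$ and $\mathbf H=\mathbf V/64$, so
$$\|M\|^2_{\mathbf H^{-1}}=\max_uQ(u),\qquad Q(u)=\sum_s\big[2\xi_s\tilde x_s^\top u-(\tilde x_s^\top u)^2\big].\tag{1}$$

The sampling rule has parameters $\eta\in(0,1/2]$, integers $q$ and $\rho$, and a level $z_0$. Set $z_1=2(1-\eta)\log\log\rho$.

1. **Opening.** Pull each of $e_0,\dots,e_{d-1}$ in round robin, $N=\lceil128\lambda\rceil$ times. From then on $\lambda_{\min}(\mathbf H_t)\ge2\lambda$.

2. **Hub.** Keep pulling $e_0$, and let $W_T$ be the sum of its first $T$ signs. Stop at the first $T\in[\rho N,\rho^2N]$ with $W_T^2\ge z_0T$, and give up if there is none. Set $u_0=\operatorname{sign}(W_T)\sqrt{z_0/T}$.

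3. **Chase.** Treat each branch in turn, numbering its pulls $s=1,2,\dots$ and including the opening ones. If pull $s$ has slope $a_s$, put $c_s=a_su_0$ and $y_s=\xi_s+c_s$. Let $\bar y_s$ be the mean of $y_1,\dots,y_s$, and set
$$s_0=qT,\qquad s_1=s_0\max\{1,\lfloor k^2/(qz_0)\rfloor\}.$$
Use slope $0$ for $s\le s_0$. For $s_0<s\le s_1$, choose the slope that puts $c_s$ nearest to $\bar y_{s-1}$. If $s_1>s_0$, abandon the branch at the first $s\in[s_0,s_1]$ with $|\bar y_s|>|u_0|$.

4. **Wait.** On each branch that was not abandoned, choose the slope $a$ for which $c=au_0$ is nearest to $\bar y_{s_1}$, taking $a=0$ if $s_1=s_0$. Pull this arm, and let $W'_t$ be the sum of the first $t$ new signs. Stop at the first $t\in[\rho s_1,\rho^2s_1]$ with $W_t'^2\ge z_1t$, or else at $\rho^2s_1$.

**Proposition 4.2.** *Let $q$ be large enough in terms of $\eta$ alone, let $\rho\ge q$, and suppose that*
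$$1\le z_0\le\min\{2(1-\eta)(L+\log\log\rho),\ \rho\lambda/q\}.$$
*The rule makes at most $258\,d(q+k^2)\rho^4\lambda$ pulls. With probability at least $4\delta$ it ends with*
$$\|M\|^2_{\mathbf H^{-1}}\ge z_0+(1-\eta)(d-1)(g+z_1)-60d,\qquad g=\log^+\frac{k^2}{4qz_0}.$$

*Proof.* The bound on the number of pulls follows from $T\le\rho^2N$ and $s_1\le(q+k^2)T$.

By Lemma 4.1, the hub succeeds with probability at least
$$1-\exp\big(-c_\eta\delta(\log\rho)^{\eta^2}\big)\ge1-e^{-10\delta}\ge6\delta .$$
Condition on the hub's signs and on its success. The signs of the branches remain independent and fair. In (1) we keep $u_0$ fixed and choose each $u_j$ separately. The hub contributes $2u_0W_T-Tu_0^2\ge z_0$.

*The chase.* On branch $j$ we have $\xi_s-\tilde x_s^\top u=y_s-u_j$. Its first $s$ pulls therefore contribute
$$G_s-s(u_j-\bar y_s)^2,\qquad G_s=s-\sum_{i\le s}(y_i-\bar y_s)^2,$$
and $G_{s_0}=s_0\bar y_{s_0}^2\ge0$. Let $\Delta_s=c_s-\bar y_{s-1}$ be the rounding error, which is predictable. The updates of a sample mean and a residual sum of squares give
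$$\bar y_s=\bar y_{s-1}+\frac{\xi_s+\Delta_s}s,\qquad G_s-G_{s-1}=\frac1s-\Big(1-\frac1s\Big)(2\xi_s\Delta_s+\Delta_s^2).\tag{2}$$

Suppose $s_1>s_0$. Until the branch is abandoned, $|\Delta_s|\le|u_0|/(2k)$. Since $s_1\le k^2/u_0^2$, it follows that $\sum\Delta_s^2\le1/4$. Hence the stopped martingale $Y=\sum2(1-1/s)\xi_s\Delta_s$ satisfies $\mathbb E|Y|\le1$. Also $\sum_{s_0<s\le s_1}1/s\ge g$. By (2), at the end of the chase,
$$G\ge g\,\mathbb 1\{\text{not abandoned}\}-|Y|-\tfrac14 .\tag{3}$$
If $s_1=s_0$, then $g=0$ and (3) holds with $Y=0$.

The rounding errors move $\bar y_s$ by at most
$$\frac{|u_0|}{2k}\log\frac{s_1}{s_0}\le|u_0|\frac{\log k}k<\frac{|u_0|}2 .$$
The rest of $\bar y_s$ is a martingale with second moment at most $2/s_0$. By Kolmogorov's inequality, the branch is abandoned with probability at most $8/(s_0u_0^2)\le8/q$.

*The wait.* On an abandoned branch, take $u_j$ to be the last value of $\bar y$. On any other branch, $s_1(c-\bar y_{s_1})^2$ is at most $1/4$ if $s_1>s_0$, and it has mean $1$ if $s_1=s_0$.

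If the wait succeeds at $t$, take $u_j=c+\operatorname{sign}(W'_t)\sqrt{z_1/t}$. The new pulls then contribute at least $z_1$. If it fails, take $u_j=c$, and they contribute $0$. In both cases
$$s_1(u_j-\bar y_{s_1})^2\le2s_1(c-\bar y_{s_1})^2+2z_1/\rho ,$$
and $z_1\le\rho$.

Call a branch *good* if it is not abandoned and its wait succeeds. We have shown that branch $j$ contributes at least $(g+z_1)\mathbb 1\{\text{good}\}-E_j$, where $E_j\ge0$ and $\mathbb EE_j\le6$. By Lemma 4.1, a branch fails to be good with probability at most
$$8/q+\exp\big(-c_\eta(\log\rho)^{\eta^2}\big)\le\eta/10 .$$
By Markov's inequality, with conditional probability at least $4/5$, at most $\eta(d-1)$ branches fail and $\sum_jE_j\le60d$. Multiplying by the hub's success probability completes the proof. ∎

**Remark.** The forced exploration of [1] intervenes when $\lambda_{\min}(\mathbf A_t)$ falls below a multiple of $\sqrt t$. For $\lambda\ge\sqrt n$, it never intervenes between our opening and time $n$.

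### 4.2 Proofs of the Lower Bounds

*Theorem 3.2.* Let $\eta$ be small. Take $\rho=\lceil R^{\eta/8}\rceil$, $z_0=2(1-\eta)(L+\log\log\rho)$ and
$$k=\min\Big\{\Big\lfloor\frac{K-d}{2d-2}\Big\rfloor,\ \lfloor R^{(1-\eta)/2}\rfloor\Big\}.$$
The hypotheses of Proposition 4.2 hold. The number of pulls is $O_{d,\eta}(R^{1-\eta/2}\lambda)$, which is at most $n$, so the final time is admissible. Therefore
$$\tfrac12\Gamma^2\ge(1-\eta)^2\big(L+(d-1)\log\min\{K,\sqrt R\}+d\log\log R\big)-O_{d,\eta}(1+\log z_0).$$
The bracket is at least $L+\ell$, and the error is $o(L+\ell)$ as $R\to\infty$. Rescaling $\eta$ gives the claim. ∎

*Theorem 3.1.* We bound $\Gamma$ below by each term of $\Psi$ separately.

For $\sqrt\ell$, take $\eta=1/2$, $z_0=1$, $\rho=\lceil R^{1/32}\rceil$ and $k=\min\{\lfloor(K-d)/(2d-2)\rfloor,\lfloor R^{1/16}\rfloor\}$. Since $d\le\sqrt R$, the number of pulls is $O(R^{3/4}\lambda)$, which is at most $n$. Since $K\ge d^2$, we have $g\ge c\log\min\{K,R\}-C$. For $R$ above an absolute constant, Proposition 4.2 gives $\Gamma^2\ge c\ell$.

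For $\sqrt L$, we may assume that $L$ exceeds a large constant, since otherwise $L\le C\ell$. After the opening, pull only the hub. Apply Lemma 4.1 with $\eta=1/2$, $z=L$, constant $\rho$ and $m=\max\{N,\lceil CL\rceil\}$. With probability at least $ce^{-3L/4}>\delta$, some admissible time has $\|M\|_{\mathbf H^{-1}}^2\ge L$.

The last term of $\Psi$ is $O(\sqrt L)$ unless $L/\lambda$ is large. In that case let
$$m=\lfloor L/\log(e+L/\lambda)\rfloor\ge4\lambda,\qquad p=\lambda/m .$$
Use the standard basis as the arm set, with mean $p$ on the first arm and mean $1/2$ on the others. Pull the first arm $2m$ times and each other arm $\lceil4\lambda\rceil$ times. The final time is admissible, and $\mathbf H$ is diagonal with first entry in $[\lambda,2\lambda]$.

With probability $p^m>\delta$, the first $m$ rewards of the first arm all equal $1$. The first coordinate of $M$ is then at least $m-2\lambda\ge m/2$. Hence $\Gamma\ge m/\sqrt{8\lambda}$. ∎

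## 5 A Matching Tail Inequality

The sampling rule decides which norm $\|\cdot\|_{\mathbf H_t}$ we end up in. For a finite arm set, one small net serves all of these norms at once. In this section $R\ge e^2$.

**Lemma 5.1.** *For $\eta\in(0,1]$ there is a deterministic set $U\subset\mathbb R^d$ with*
$$\log|U|\le\ell+Cd\log(ed/\eta)$$
*and the following property. At every admissible time, each $u$ with $\|u\|_{\mathbf H_t}=1$ has some $v\in U$ with $\|u-v\|_{\mathbf H_t}\le\eta$.*

**Lemma 5.2.** *Let $U$ be finite, let $\Lambda\ge\log(|U|/\delta)$ and $\zeta>0$, and let $I_s\in\{0,1\}$ be predictable. With probability at least $1-\delta$,*
$$\sum_{s\le t}I_s\varepsilon_sx_s^\top v\le\sqrt{2\Lambda}\;\frac{1+e^\zeta(1+\eta)^2}2$$
*for all $t$ and $v\in U$ such that $\|v\|_{\mathbf H_t}\le1+\eta$ and $\sqrt{2\Lambda}\max_{s\le t}I_s|x_s^\top v|\le\zeta$.*

These two lemmas handle pulls of small leverage. The next one handles the others.

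**Lemma 5.3.** *Let $J_s\in\{0,1\}$ be predictable, and put*
$$M'_t=\sum_{s\le t}J_s\varepsilon_sx_s,\qquad\mathbf G_t=\lambda\mathbf I+\sum_{s\le t}J_s\sigma_s^2x_sx_s^\top .$$
*Suppose that $\log\det(\mathbf G_t/\lambda)\le D$ always. Then, with probability at least $1-\delta$, for all $t$,*
$$\|M'_t\|_{\mathbf G_t^{-1}}\le C\Big(\sqrt{D+L}+\frac L{\sqrt\lambda\log(e+L/\lambda)}\Big).$$

*Proof of the upper bound in Theorem 3.2.* Take $U$ from Lemma 5.1, $\Lambda=\log(|U|/\delta)$ and $I_s\equiv1$. At an admissible time with $M_t\neq0$, approximate $u=\mathbf H_t^{-1}M_t/\|M_t\|_{\mathbf H_t^{-1}}$ by $v\in U$. Then
$$M_t^\top v\ge(1-\eta)\|M_t\|_{\mathbf H_t^{-1}},\qquad|x_s^\top v|\le2/\sqrt\lambda .$$
Lemma 5.2 applies with $\zeta=2\sqrt{2\Lambda/\lambda}$, which is at most $\eta$ by hypothesis. Thus $\Gamma^2/2\le(1+O(\eta))\Lambda$. Finally, $\Lambda\le(1+\eta)(L+\ell)$ for large $R$. ∎

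*Proof of the upper bound in Theorem 3.1.* Take $U$ with $\eta=1/2$. Since $K,R\ge d^2$, we have $d\log(2ed)\le C\ell$. We can therefore choose $\Lambda=C(L+\ell)\ge\log(2|U|/\delta)$. Define
$$I_s=\mathbb 1\big\{\|x_s\|^2_{(\lambda\mathbf I+\mathbf H_{s-1})^{-1}}\le1/\Lambda\big\},\qquad J_s=1-I_s .$$

At an admissible time $t\ge s$ we have $\lambda\mathbf I+\mathbf H_{s-1}\preceq2\mathbf H_t$. A pull with $I_s=1$ thus satisfies $\|x_s\|^2_{\mathbf H_t^{-1}}\le2/\Lambda$. The preceding argument, now with $\zeta=3$, shows that with probability at least $1-\delta/2$,
$$\|M_t-M'_t\|_{\mathbf H_t^{-1}}\le C\sqrt\Lambda\quad\text{at all admissible times.}$$

A pull with $J_s=1$ satisfies $1/\Lambda<\|x_s\|^2_{\mathbf G_{s-1}^{-1}}\le1$. Put $D_t=\log\det(\mathbf G_t/\lambda)$ and $v_t=\sum_{s\le t}J_s\sigma_s^2$. The determinant update gives $D_t\ge v_t/(2\Lambda)$, and the arithmetic–geometric mean inequality gives $D_t\le d\log(1+v_t/d)$. Hence
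$$D_t\le d\log\big(1+2\Lambda D_t/d\big)\le d\log(1+4\Lambda)+D_t/2 .$$
It follows that $D_t\le2(d\log d+4\Lambda+1)\le C\Lambda$. Apply Lemma 5.3 at level $\delta/2$, and use $\mathbf G_t\preceq2\mathbf H_t$ at admissible times. Adding the two parts gives $\Gamma\le C\Psi$. ∎

## 6 Stopping Rule

A pure exploration problem is a map $i^\star$ from parameters to finitely many answers. Let $\mathrm{Alt}(\theta)=\{\theta':i^\star(\theta')\ne i^\star(\theta)\}$ and
$$Z(t)=\inf_{\theta'\in\mathrm{Alt}(\hat\theta_t)}\tfrac12\|\hat\theta_t-\theta'\|^2_{\mathbf H_t(\hat\theta_t)}.$$
Consider the rule that stops at the first $t\le n$ at which the MLE exists, $\lambda_{\min}(\mathbf A_t)\ge\kappa_0\lambda$ and $Z(t)>\beta>0$. It returns $i^\star(\hat\theta_t)$. Since $\mathbf H_t\succeq\mathbf A_t/\kappa_0$, it stops only at admissible times. Its *error* is the probability that it stops with a wrong answer.

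This is the rule of [1] without the restriction to the ball $\|\theta\|\le S$. For $S\ge1$, our lower bounds also hold with that restriction. In the examples the final MLE lies inside the ball, and shrinking $\mathrm{Alt}$ only increases $Z(t)$.

**Theorem 6.1.** *Fix $d$ and $\eta\in(0,1)$. There is $C=C(d,\eta)$ such that the following holds if $K\ge d+2$, $R\ge C$ and $\lambda\ge C(L+\ell)$. Put $h=\log\min\{K,\sqrt R\}$.*

*(a) If $\beta\ge(1+\eta)(L+\ell)$, the error is at most $\delta$ for every problem, instance and sampling rule. If $\beta\le(1-\eta)(L+\ell)$, it exceeds $\delta$ for some problem, instance and sampling rule.*

*(b) For BAI, the error is always at most $\delta$ if*
$$\beta\ge(1+\eta)(L+\log\log R)+Ch .$$
*It exceeds $\delta$ for some instance and sampling rule if*
$$\beta\le(1-\eta)\big(L+\log\log R+(d-1)h\big).$$

Together, (a) and (b) determine the BAI threshold up to a factor $1+o(1)$ when $h/\log\log R$ tends to $0$ or to $\infty$. The upper bound also has an anytime form.

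**Corollary 6.2.** *Fix $d$ and $\eta\in(0,1)$. For a suitable $C=C(d,\eta)$, let*
$$\beta(\delta,t)=(1+\eta)\big(\log(1/\delta)+(d-1)\log K+d\log\log(t+e)\big)+C .$$
*Stopping when $\lambda_{\min}(\mathbf A_t)\ge C\kappa_0\beta(\delta,t)$ and $Z(t)>\beta(\delta,t)$ gives error at most $\delta$ under every sampling rule.*

For comparison, the threshold of [1] is at least $16(1+2S)^2\big(L+\frac d2\log\frac t{\lambda d}\big)$ for every choice of $\lambda$.

## 7 Discussion

The two parts of $\Psi$ have different causes. The term $\ell$ comes from adaptivity and is present even for fair coins. The second term comes from rare rewards and depends on $\delta$ and $\lambda$ only.

A threshold that ignores the number of arms must pay $\frac{d-1}2\log(n/\lambda)$. Under the $\sqrt t$ forced exploration of [1], this is $\frac{d-1}4\log n$.

The lower bounds concern guarantees that hold for every sampling rule, which is the form of Lemma 5.1 of [1]. They do not show that the tracking rule of Log-TS itself needs thresholds this large. We also leave open the exact BAI constant when $\log K\asymp\log\log R$, the exact constants when $\lambda\lesssim L+\ell$, and the uniform order of $\Gamma$ when $K<d^2$.

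## References

[1] E. Ochoa Rivera, A. Tewari. Near optimal pure exploration in logistic bandits. arXiv:2410.20640, 2024.

[2] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[3] J. Whitehouse, Z. S. Wu, A. Ramdas. Time-uniform self-normalized concentration for vector-valued processes. Preprint, 2023.

[4] E. Kaufmann, W. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. JMLR, 2021.

[5] T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Ann. Statist., 1982.

[6] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.

[7] L. Faury, M. Abeille, C. Calauzènes, O. Fercoq. Improved optimistic algorithms for logistic bandits. ICML, 2020.

[8] J. Lee, S.-Y. Yun, K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. NeurIPS, 2024.

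[9] K.-S. Jun, L. Jain, B. Mason, H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. ICML, 2021.

[10] H. Chardon, R. Pathak, N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

[11] J. Qian, A. Rakhlin, N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. Preprint, 2024.

[12] V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.

[13] D. Zhou, Q. Gu, C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. COLT, 2021.

[14] A. Akhavan, A. Shidani, A. Ayoub, D. Janz. Bernstein-type dimension-free concentration for self-normalised martingales. Preprint, 2025.

[15] D. Martinez-Taboada, T. Gonzalez, A. Ramdas. Vector-valued self-normalized concentration inequalities beyond sub-Gaussianity. Preprint, 2025.

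[16] F. Bach. Self-concordant analysis for logistic regression. Electron. J. Stat., 2010.

[17] M. Dereziński, M. Warmuth. Unbiased estimates for linear regression via volume sampling. NeurIPS, 2017.

## A Concentration

We use the standard bound
$$\mathbb E\big[e^{y\varepsilon_s}\mid\text{past},x_s\big]\le\exp\big(\sigma_s^2(e^{|y|}-1-|y|)\big)\le\exp\big(\sigma_s^2y^2e^{|y|}/2\big).\tag{4}$$

**Proof of Lemma 5.1.** At an admissible time, $\mathbf H=\mathbf H_t$ has the form $\sum_xw_xxx^\top$ with $w_x\ge0$ and $\sum_xw_x\le n$, and $\mathbf H\succeq\lambda\mathbf I$.

Write $u=r\omega$, where $r=\|u\|_\infty$ and $\omega$ lies on one of the $2d$ facets of $[-1,1]^d$. Then
$$(dn)^{-1/2}\le r\le\lambda^{-1/2},\qquad\|\omega\|_{\mathbf H}\ge\sqrt\lambda .$$
Round $r$ up to a power $r'$ of $1+\eta/4$. There are $O(\eta^{-1}\log(dR))$ possible values.

Let $\tau=\eta/(8\sqrt R)$. We partition each facet into cells within which
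$$|x^\top(\omega-\omega')|\le\tfrac\eta8|x^\top\omega|+2\tau\quad\text{for every arm }x.\tag{5}$$
There are two ways to do so.

- Cubes of side $\tau/\sqrt d$ give at most $(C\sqrt{dR}/\eta)^{d-1}$ cells.
- Alternatively, cut along the hyperplanes $x^\top\omega=\pm\tau(1+\eta/8)^i$ for all arms $x$ and $i=0,1,\dots$, until the level passes $\sqrt d$. There are $P=O(K\eta^{-1}\log(dR/\eta))$ hyperplanes. By Lemma C.2 they give at most $(2P+1)^{d-1}$ cells.

Use the smaller partition and choose one representative $\omega'$ in each cell. Let $U$ consist of all products $r'\omega'$. Its size is as claimed. By (5),
$$\|\omega-\omega'\|_{\mathbf H}\le\tfrac\eta8\|\omega\|_{\mathbf H}+2\tau\sqrt n\le\tfrac{3\eta}8\|\omega\|_{\mathbf H}.$$
Hence $\|u-r'\omega'\|_{\mathbf H}\le\frac\eta4+(1+\frac\eta4)\frac{3\eta}8\le\eta$. ∎

**Proof of Lemma 5.2.** For $v\in U$ put $w=\sqrt{2\Lambda}\,v$. By (4),
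$$\exp\Big(\sum_{s\le t}I_s\mathbb 1\{|x_s^\top w|\le\zeta\}\big[\varepsilon_sx_s^\top w-\tfrac12e^\zeta\sigma_s^2(x_s^\top w)^2\big]\Big)$$
is a supermartingale. By Ville's inequality and a union bound, all these processes stay below $e^\Lambda$ with probability at least $1-\delta$. For the pairs $(t,v)$ in the statement, the truncation has no effect. Thus
$$\sum_{s\le t}I_s\varepsilon_sx_s^\top w\le\Lambda+e^\zeta(1+\eta)^2\Lambda ,$$
and we divide by $\sqrt{2\Lambda}$. ∎

**Proof of Lemma 5.3.** Replace $x_s$ by $J_sx_s$, and set
$$F_s=\|M'_s\|^2_{\mathbf G_s^{-1}},\quad y_s=x_s^\top\mathbf G_{s-1}^{-1}M'_{s-1},\quad a_s=\|x_s\|^2_{\mathbf G_{s-1}^{-1}},\quad w_s=\frac1{1+\sigma_s^2a_s}.$$
Note that $a_s\le1/\lambda\le1$. The Sherman–Morrison formula gives
$$F_s-F_{s-1}=w_s\varepsilon_s^2a_s+w_s(2\varepsilon_sy_s-\sigma_s^2y_s^2).\tag{6}$$

Let $L'=\log(2/\delta)$. Since $e^z\le1+2z$ on $[0,1]$, the process $\exp\sum_sw_sa_s(\varepsilon_s^2-2\sigma_s^2)$ is a supermartingale. Also $\sum_sw_s\sigma_s^2a_s\le\sum_s\log(1+\sigma_s^2a_s)\le D$. With probability at least $1-\delta/2$, the first terms of (6) therefore always sum to at most $2D+L'$.

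Fix $\gamma>0$, and stop at the first time that $F_s>\gamma^2$. Up to and including that time, $|y_s|\le B:=\gamma/\sqrt\lambda$. Let $\nu=\log(1+B)/(4B)$. Since $\log(1+B)\le B/\sqrt{1+B}$, we have $2\nu e^{2\nu B}\le1$. By (4), the stopped process
$$\exp\Big(\nu\sum_sw_s(2\varepsilon_sy_s-\sigma_s^2y_s^2)\Big)$$
is a supermartingale. With probability at least $1-\delta/2$, the second terms of (6) always sum to at most $L'/\nu$.

On the intersection of these events, the stopped process satisfies
$$F_s\le2D+L'+\frac{4L'B}{\log(1+B)} .$$
This is at most $\gamma^2$ provided that $\gamma^2\ge4D+2L'$ and $B\log(1+B)\ge8L'/\lambda$. The radius in the lemma meets both conditions, as one checks separately for $L'\le\lambda$ and $L'>\lambda$. So the process is never stopped. ∎

## B Stopping Rule

We first compare the MLE with its linearization, by the usual self-concordance argument [16].

**Lemma B.1.** *Suppose that $t$ is admissible and $\|M_t\|_{\mathbf H_t^{-1}}\le\zeta\sqrt\lambda$, where $0<\zeta\le1/8$. Then $\hat\theta_t$ exists, $\|\hat\theta_t-\theta^*\|\le4\zeta$, and*
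$$e^{-4\zeta}\mathbf H_t\preceq\mathbf H_t(\hat\theta_t)\preceq e^{4\zeta}\mathbf H_t,\qquad\|\hat\theta_t-\theta^*-\mathbf H_t^{-1}M_t\|_{\mathbf H_t}\le(e^{4\zeta}-1)\|M_t\|_{\mathbf H_t^{-1}}.$$

*Proof.* Since $|\ddot\mu|\le\dot\mu$, the matrix $\mathbf H_t(\theta)$ lies between $e^{-4\zeta}\mathbf H_t$ and $e^{4\zeta}\mathbf H_t$ whenever $\|\theta-\theta^*\|\le4\zeta$. If $\|\Delta\|=4\zeta$, then $\|\Delta\|_{\mathbf H_t}\ge4\zeta\sqrt\lambda$. Moving from $\theta^*$ to $\theta^*+\Delta$ changes the log-likelihood by at most
$$\zeta\sqrt\lambda\,\|\Delta\|_{\mathbf H_t}-\tfrac12e^{-1/2}\|\Delta\|_{\mathbf H_t}^2<0 .$$
By concavity, the maximizer lies inside the ball. The likelihood equation reads $M_t=\bar{\mathbf H}(\hat\theta_t-\theta^*)$, where $\bar{\mathbf H}$ averages $\mathbf H_t(\theta)$ along the segment from $\theta^*$ to $\hat\theta_t$. This gives the last bound. ∎

**Proof of Theorem 6.1.** We prove each claim with $O_d(\eta)$ in place of $\eta$, which suffices.

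By Theorem 3.2, outside an event of probability $\delta/10$, every admissible time satisfies
$$\|M_t\|_{\mathbf H_t^{-1}}^2\le3(L+\ell).\tag{7}$$
On that event Lemma B.1 applies, and $\zeta$ can be made as small as we wish by increasing $C$.

*(a), upper bound.* A wrong answer at time $t$ means that $\theta^*\in\mathrm{Alt}(\hat\theta_t)$. By Lemma B.1,
$$Z(t)\le\tfrac12\|\hat\theta_t-\theta^*\|^2_{\mathbf H_t(\hat\theta_t)}\le\tfrac12e^{12\zeta}\|M_t\|^2_{\mathbf H_t^{-1}}.$$
Theorem 3.2 bounds the right side at all admissible times simultaneously, with probability at least $1-\delta$. The same bound supplies the hypothesis of Lemma B.1.

*(a), lower bound.* Use the construction for Theorem 3.2, with $\theta^*=0$ and $i^\star(\theta)=\mathbb 1\{\|\theta\|>\epsilon\}$. If $\|\hat\theta_t\|\le\epsilon$, then $Z(t)\le n\epsilon^2$. So for small $\epsilon$, every stop is an error.

By Proposition 4.2, (7) and Lemma B.1, with probability at least $3\delta$ the final time has $Z(t)\ge(1-O(\eta))(L+\ell)$. It also has $\lambda_{\min}(\mathbf A_t)\ge8\lambda$, and here $\kappa_0=4$. Hence the rule stops by then.

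*(b), upper bound.* If $K>\sqrt R$, the claim follows from (a). Assume that $K\le\sqrt R$. We build a smaller net for one direction $y\ne0$, using the volume sampling identities [17] and Maurey's averaging argument.

Let $\mathbf H=\sum_xw_xxx^\top$ be the information matrix at an admissible time, and put $u^\circ=\mathbf H^{-1}y/(y^\top\mathbf H^{-1}y)$. For a set $B$ of $d-1$ arms, define the vector $n_B$ by $n_B^\top z=\det(z,B)$, and let $w_B=\prod_{x\in B}w_x$. The Cauchy–Binet formula gives
$$\operatorname{adj}\mathbf H=\sum_Bw_Bn_Bn_B^\top .$$
Draw $B$ with probability proportional to $w_B(n_B^\top y)^2$, and put $u_B=n_B/(n_B^\top y)$. Then
$$\mathbb Eu_B=u^\circ,\qquad\mathbb E\|u_B\|_{\mathbf H}^2\le\frac{\operatorname{Tr}(\mathbf H\operatorname{adj}\mathbf H)}{y^\top(\operatorname{adj}\mathbf H)y}=d\,\|u^\circ\|^2_{\mathbf H}.$$
So some average of $\lceil9d/\eta^2\rceil$ vectors $u_B$ is within $\frac\eta3\|u^\circ\|_{\mathbf H}$ of $u^\circ$ in the $\mathbf H$-norm. The vectors $u_B$ do not depend on the weights $w_x$.

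The unit vector $u=\mathbf H^{-1}y/\|y\|_{\mathbf H^{-1}}$ equals $\|y\|_{\mathbf H^{-1}}u^\circ$. The scalar lies between $\|y\|/\sqrt n$ and $\|y\|/\sqrt\lambda$, and we round it to a power of $1+\eta/3$. Do this for every $y=x-x^*$, where $x^*$ is the best arm and $x\ne x^*$. We obtain a deterministic set $U$ that approximates every such $u$ within $\eta$, with
$$\log|U|\le\log\log R+C\log K .$$

Apply Lemma 5.2 at level $\delta/2$, and use (7) for the approximation error. Since $L+\ell\le d(L+\log\log R+h)$, with probability at least $1-\delta$ we have
$$M_t^\top u\le(1+O_d(\eta))\sqrt{2(L+\log\log R)+Ch}$$
for all these $y$ and all admissible $t$.

If the estimated best arm is $x\ne x^*$, then $y^\top\hat\theta_t\ge0\ge y^\top\theta^*$, and $\mathrm{Alt}(\hat\theta_t)$ contains the half-space $\{\theta':y^\top\theta'<0\}$. By Lemma B.1,
$$\sqrt{2Z(t)}\le\frac{y^\top(\hat\theta_t-\theta^*)}{\|y\|_{\mathbf H_t(\hat\theta_t)^{-1}}}\le e^{2\zeta}\big(M_t^\top u+(e^{4\zeta}-1)\|M_t\|_{\mathbf H_t^{-1}}\big).$$
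The last term is controlled by (7), which proves the claim.

*(b), lower bound.* Use the parameters for Theorem 3.2 with $K-2$ in place of $K$, and take $q$ large in terms of $d$ and $\eta$. Omit the waiting step. Add two arms $\pm e_0$, which are never pulled. First let $\theta^*=0$.

The hub succeeds with probability at least $6\delta$. The inequality $W_T^2>4z_0T$ is possible only if $T=\rho N$. By Hoeffding's inequality, it has probability at most $2e^{-2z_0}\le\delta/10$.

Write $b=W_Te_0+b'$. Given the hub, $\mathbb E\|b'\|^2\le2ds_1$. By (3) and Markov's inequality, with conditional probability at least $7/10$, no branch is abandoned, $\|b'\|^2\le20ds_1$, and
$$\|M\|^2_{\mathbf H^{-1}}\ge z_0+(d-1)g-60d .\tag{8}$$
All these events hold together with (7) with probability at least $3\delta$.

Consider the cone
$$\mathcal C=\Big\{u:|u_0|\le\tfrac13\max_{j\ge1}|u_j|\Big\}.$$
Its complement has two components. On each of them the unique best arm is $\operatorname{sign}(u_0)e_0$. For $u\in\mathcal C$, let $j\ge1$ maximize $|u_j|$. Every pull of branch $j$ has $|\tilde x_s^\top u|\ge\frac23|u_j|$, so
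$$Q(u)\le2\|b\|_1|u_j|-\tfrac49s_1u_j^2\le\frac{9\|b\|_1^2}{4s_1}\le\frac{18z_0}q+90d^2=:Q_0 .$$

By (1), $\|\mathbf H^{-1}M-8u\|^2_{\mathbf H}=\|M\|^2_{\mathbf H^{-1}}-Q(u)$. Hence the open $\mathbf H$-ball around $\mathbf H^{-1}M$ with squared radius $\|M\|^2_{\mathbf H^{-1}}-Q_0$ misses $\mathcal C$. The best arm is constant on this ball. Combining (7), (8) and Lemma B.1, the final time satisfies
$$Z(t)\ge(1-O_d(\eta))\big(L+\log\log R+(d-1)h\big).$$
It also satisfies $\lambda_{\min}(\mathbf A_t)\ge8\lambda$.

Thus, on fair signs, the rule stops with probability at least $3\delta$, for any input $\kappa_0\le8$. For one of the two arms $\pm e_0$, it stops and returns a different arm with probability at least $3\delta/2$. Let $\theta^*$ be $\epsilon$ times that arm, which makes that arm the unique best one. The value of $\kappa_0$ is the same for both choices and is at most $8$. The law of the first $n$ observations changes by at most $n\epsilon$ in total variation. For small $\epsilon$, the error exceeds $\delta$. ∎

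**Proof of Corollary 6.2.** The upper bound in Theorem 6.1(a) controls wrong answers at all admissible times at once. Let $n_i=2^{2^i}$. For $i\ge1$, apply it to the block $n_{i-1}<t\le n_i$ with accuracy $\eta/2$, confidence $\delta/(i(i+1))$, $\lambda=C\beta(\delta,n_{i-1})$ and $R=\max\{n_i,C(d,\eta/2)\}$.

We have $\ell\le(d-1)\log K+d\log\log R$. On the block, $\log\log n_i\le\log\log t+\log2$, and $\log(i(i+1))=o(\log\log n_i)$. So $\beta(\delta,t)$ exceeds the required threshold once $C$ is large. No time $t\le2$ meets the eigenvalue condition. Summing over $i$ gives total error at most $\delta$. ∎

## C Useful Lemmas

**Lemma C.1.** *For $\eta>0$ there is $c>0$ such that $\mathbb P(W_m\ge\sqrt{zm})\ge c\,e^{-(1+\eta)z/2}$ whenever $0\le z\le cm$.*

*Proof.* Bounded $m$ is immediate. For $|w|\le m/2$ of the right parity, Stirling's formula gives
$$\mathbb P(W_m=w)\ge c\,m^{-1/2}\exp\big(-w^2/(2m)-w^4/m^3\big).$$
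Sum this over $\sqrt{zm}\le w\le\sqrt{zm}+2\sqrt m$. ∎

**Proof of Lemma 4.1.** Let $B=\lceil4/\eta\rceil+1$ and $t_i=mB^i$ for $0\le i\le\lfloor\log_B\rho\rfloor$. We have $|W_{t_i}|\ge\sqrt{zt_i}$ whenever the increment since $t_{i-1}$ is at least that large in the direction of $W_{t_{i-1}}$, taking either direction if $W_{t_{i-1}}=0$.

The increment has at least $t_i/(1+\eta/4)$ steps. By Lemma C.1 with $\eta/4$, this event has conditional probability at least $c\,e^{-(1+\eta)z/2}$. Multiplying the conditional failure probabilities proves the lemma. ∎

**Lemma C.2.** *An arrangement of $P$ affine hyperplanes in $\mathbb R^m$ has at most $(2P+1)^m$ cells of all dimensions.*

*Proof.* Let $f(P,m)$ be the largest possible number of cells. A new hyperplane splits at most $f(P-1,m-1)$ cells, each into three. Hence
$$f(P,m)\le f(P-1,m)+2f(P-1,m-1).$$
By induction, $f(P,m)\le\sum_{i\le m}2^i\binom Pi\le(2P+1)^m$. ∎
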